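# A Short Convergence Proof for Safe Control of a Bicopter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, elementary proof of the convergence theorem of Portella Delgado and Goel for a bicopter steered to a constant waypoint under position and velocity bounds. The closed loop is written as two uncoupled copies of one fourth-order system. One energy identity and one Taylor estimate then yield all the limits, without an invariance principle or any computation of invariant sets. The result covers all admissible gains, all waypoints inside the position bounds, and all safe initial states at which the controller is defined, that is, with nonzero initial thrust. Thrust may have either sign, and the input is shown to extend continuously through its later zeros. A misprint in the controller is corrected, and so is one conclusion. The roll angle and thrust tend to $(n\pi,(-1)^n mg)$ for an integer $n$, and the originally stated value $n=0$, which is correct near upright hover, fails in general.

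**keywords:** state constraints, bicopter, convergence, thrust singularity.

## I. Introduction

A multicopter flying in a confined space must reach its target while respecting limits on position and speed. Such limits are commonly imposed through control barrier functions [2] or barrier Lyapunov functions [3]. For the planar vehicle, called a bicopter, Portella Delgado and Goel [1] combine a change of coordinates with the dynamic extension of [4] to obtain an explicit backstepping controller. Their main result, Theorem 1 of [1], asserts convergence to hover at a prescribed waypoint.

The argument in [1], which is the only one we know of, builds four nested Lyapunov functions for the coupled eighth-order system. Four propositions then describe the equilibrium, a sublevel set, the set where the Lyapunov derivative vanishes, and the largest invariant subset of that set, in preparation for LaSalle's principle [5]. Two issues remain. First, the closed loop has infinitely many hover equilibria, so the stated limit of the roll angle and thrust cannot hold for all initial states. Second, the controller is singular at zero thrust, which [1] acknowledges but does not exclude.

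This paper removes the roll angle and thrust from the stability argument. The horizontal and vertical motions then decouple, and the convergence of each follows from a single observation: a convergent signal with a bounded second derivative has a derivative that tends to zero. The attitude and the input are recovered at the end as polar coordinates of the thrust vector. The contributions are this shorter proof, the correct form of the attitude limit, and a separate existence proof that makes it unnecessary to assume nonzero thrust after the initial time.

The controller and the Lyapunov function are those of [1]. In the original velocity variable, the log-cosh term of that function is the logarithmic barrier used in [3]. The observation above is a form of Barbălat's lemma [6], and its use with Lyapunov functions is classical; see [7] for a direct proof and an example. Recovering attitude from acceleration is the flatness property of planar aircraft [8]. Allowing a signed factor in order to preserve analyticity is the idea behind the analytic singular value decomposition [9]. The facts needed from these sources are proved below.

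Section II states the model. Section III recalls the controller and proves the theorem. Section IV gives examples concerning the attitude limit and the singularity, and Section V concludes.

## II. Bicopter Dynamics

The horizontal position $r_1$, vertical position $r_2$, and roll angle $\theta$ satisfy

$$
m\ddot r_1=-F\sin\theta,\qquad m\ddot r_2=F\cos\theta-mg,\qquad J\ddot\theta=M, \tag{1}
$$

where $m,J,g>0$, $F$ is the thrust, and $M$ is the moment. As in [1], $\theta$ and $F$ range over $\mathbb R$, and the state and input are

$$
x_1=(r_1,r_2),\quad x_2=\dot x_1,\quad x_3=(\theta,F),\quad x_4=\dot x_3,\quad u=(\ddot F,M).
$$

With $\mathrm j=\sqrt{-1}$, the first two equations of (1) combine into

$$
T\triangleq Fe^{\mathrm j\theta}=m\,(g+\ddot r_2-\mathrm j\,\ddot r_1). \tag{2}
$$

Given positive bounds $\bar x_{1i}$ and $\bar x_{2i}$, the safe set is

$$
\mathcal S\triangleq\{(x_1,x_2):\ |x_{1i}|<\bar x_{1i},\ |x_{2i}|<\bar x_{2i},\ i=1,2\}.
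$$

The waypoint $x_{\mathrm d1}=(r_{\mathrm d1},r_{\mathrm d2})$ is constant and satisfies $|r_{\mathrm di}|<\bar x_{1i}$ for $i=1,2$.

## III. Safe Control and Its Convergence

### A. State Transformation

For $i=1,2$, define

$$
z_{1i}\triangleq\bar x_{1i}\operatorname{atanh}\frac{x_{1i}}{\bar x_{1i}},\qquad
z_{2i}\triangleq\bar x_{2i}\operatorname{atanh}\frac{x_{2i}}{\bar x_{2i}}.
$$

Let $z_3\triangleq x_3$ and $z_4\triangleq x_4$, and let $z_{\mathrm d1}$ be the value of $z_1$ at the waypoint.

### B. Controller

Let $k_1,k_3,k_4>0$ and $k_2=1/k_1$. The errors used in [1] are

$$
\begin{aligned}
e_1&\triangleq z_1-z_{\mathrm d1}, & e_2&\triangleq\dot e_1+k_1e_1,\\
e_3&\triangleq Q\dot x_2+k_2e_2, & e_4&\triangleq e_2-k_1e_1+\dot e_3+k_3e_3,
\end{aligned} \tag{3}
$$

where derivatives are taken along (1), and $Q$ is the diagonal matrix with entries

$$
Q_{ii}\triangleq\frac{\cosh^2(z_{2i}/\bar x_{2i})}{\bar x_{2i}^2\cosh^2(z_{1i}/\bar x_{1i})}.
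$$

The errors involve at most three derivatives of $x_1$, so they are functions of the state. The input enters at the next derivative, and the state functions $\Phi$ and $\Psi$ are defined by

$$
e_3+\dot e_4=\Phi+\Psi u. \tag{4}
$$

Here $\Psi=QN\begin{bmatrix}0&J^{-1}\\1&0\end{bmatrix}$, where $N\triangleq\partial\dot x_2/\partial x_3$ has determinant $-F/m^2$. Hence the controller of [1],

$$
u=-\Psi^{-1}(\Phi+k_4e_4), \tag{5}
$$

is defined exactly when $(x_1,x_2)\in\mathcal S$ and $F\ne0$.

A *closed-loop solution* is a trajectory with $(x_1,x_2)\in\mathcal S$ and continuous input $u$ that satisfies $\Psi u=-(\Phi+k_4e_4)$. Wherever $F\neq0$, this condition is (5). By (4), it is equivalent to $\dot e_4=-e_3-k_4e_4$.

**Remark 1.** The expansion of $\Phi$ printed in [1] contains $\dot Nz_4$ where differentiation gives $Q\dot Nz_4$, and there are further slips in the derivative formulas of its appendix. We use the identity (4), on which the Lyapunov calculation in [1] also rests. No expansion of $\Phi$ is needed.

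Since $Q$ is diagonal, the two axes can be treated separately. Fix $i$, write $r,v,\bar r,\bar v,z_{\mathrm d}$ for the $i$th components of $x_1,x_2,\bar x_1,\bar x_2,z_{\mathrm d1}$, and drop the index $i$ from the errors. Set

$$
c\triangleq\cosh^2\frac{e_1+z_{\mathrm d}}{\bar r}=\frac1{1-r^2/\bar r^2}\ge1,\qquad
q\triangleq Q_{ii}=\frac1{c\,(\bar v^2-v^2)}.
$$

Then $\dot e_1=cv$ and $e_2=cv+k_1e_1$. Using $k_1k_2=1$, the definitions (3) and the controller become

$$
\begin{aligned}
\dot e_1&=cv,\\
q\dot v&=e_3-e_1-k_2cv,\\
\dot e_3&=e_4-cv-k_3e_3,\\
\dot e_4&=-e_3-k_4e_4.
\end{aligned} \tag{6}
$$

This is an autonomous, real-analytic system for $\xi\triangleq(e_1,v,e_3,e_4)$ on $\mathcal D\triangleq\{\xi\in\mathbb R^4:|v|<\bar v\}$. It contains neither $\theta$ nor $F$, and it is regular at zero thrust.

### C. Stability Analysis

Proposition III.1 contains the convergence argument. Proposition III.2 settles existence and uniqueness, which [1] does not prove.

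**Proposition III.1.** *Every solution of (6) starting in $\mathcal D$ exists for all $t\ge0$ and stays in a compact subset of $\mathcal D$. Moreover, $\xi$, $\dot v$, $\ddot v$, and $\dddot v$ tend to zero as $t\to\infty$.*

*Proof.* Consider

$$
V\triangleq\tfrac12(e_1^2+e_3^2+e_4^2)-\tfrac12\log(1-v^2/\bar v^2)\ \ge0.
$$

The derivative of the last term is $v\dot v/(\bar v^2-v^2)=cv\cdot q\dot v$. Multiplying the four equations of (6) by $e_1$, $cv$, $e_3$, $e_4$ and adding therefore gives

$$
\dot V=-k_2c^2v^2-k_3e_3^2-k_4e_4^2. \tag{7}
$$

The solution thus stays in the compact set $\{V\le V(0)\}\subset\mathcal D$, and so exists for all $t\geq0$. Every time derivative of $V$ or $v$ is a smooth function of $\xi$, and is therefore bounded.

If a function $f$ has a finite limit and $\ddot f$ is bounded, then $\dot f\to0$. Indeed, for $h>0$, Taylor's formula gives

$$
|\dot f(t)|\le\frac{|f(t+h)-f(t)|}{h}+\frac h2\sup|\ddot f|,
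$$

and we let $t\to\infty$ and then $h\to0$.

Since $V$ is nonincreasing and nonnegative, we may take $f=V$. By (7) and $c\ge1$, this gives $v,e_3,e_4\to0$. Taking $f=v,\dot v,\ddot v$ in turn gives $\dot v,\ddot v,\dddot v\to0$. Finally, $c$ and $q$ are bounded, so $e_1=e_3-k_2cv-q\dot v\to0$. ∎

**Proposition III.2.** *If $(x_1(0),x_2(0))\in\mathcal S$ and $F(0)\ne0$, then there is a unique closed-loop solution on $[0,\infty)$ with the given initial state. It is real analytic, and the zeros of $F$ are isolated.*

*Proof.* On each axis, $e_1$ determines $r$, and $v=\dot r$. Also, $e_3-q\ddot r$ and $e_4-q\dddot r$ involve only lower derivatives of $r$. Hence $(r,\dot r,\ddot r,\dddot r)\mapsto\xi$ is a change of coordinates onto $\mathcal D$, and (6) is a fourth-order equation for $r$ written in these coordinates.

The initial state fixes $\xi(0)$, so (6) and Proposition III.1 determine $x_1$ uniquely on $[0,\infty)$. Solutions of analytic differential equations are analytic. The right side of (2) thus defines an analytic function $T$, whose initial values $T(0)\ne0$ and $\dot T(0)$ are those prescribed by the initial state. It remains to factor $T$ as $Fe^{\mathrm j\theta}$.

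Near a zero $t_0$ of $T$, write $T=(t-t_0)^pG$ with $G$ analytic and $G(t_0)\ne0$. Then

$$
\frac{\dot T}{T}=\frac p{t-t_0}+\frac{\dot G}{G}.
$$

The singular term is real, so $\operatorname{Im}(\dot T/T)$ extends analytically across every zero. Define the analytic functions

$$
\theta(t)\triangleq\theta(0)+\int_0^t\operatorname{Im}\frac{\dot T}{T}\,\mathrm ds,\qquad F\triangleq Te^{-\mathrm j\theta}.
$$

Near $t=0$, the ratio $\dot F/F=\operatorname{Re}(\dot T/T)$ is real, as is $F(0)$. Hence $F$ is real near $0$, and everywhere by analyticity. Since $\dot T=(\dot F+\mathrm jF\dot\theta)e^{\mathrm j\theta}$ and $F(0)\ne0$, the value of $x_4(0)$ is the prescribed one. Setting $u=(\ddot F,J\ddot\theta)$ gives a closed-loop solution, and the zeros of $F$ are the isolated zeros of $T$.

Any other solution with the same initial state has the same $T$. Its angle $\tilde\theta$ satisfies $\sin(\tilde\theta-\theta)=0$ wherever $T\ne0$, and hence everywhere by continuity. Thus $\tilde\theta-\theta$ is constant and equal to zero, and the two solutions coincide. ∎

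**Theorem 1.** *Let $k_1,k_3,k_4>0$, $k_2=1/k_1$, and $|r_{\mathrm di}|<\bar x_{1i}$ for $i=1,2$. Let $(x_1(0),x_2(0))\in\mathcal S$ and $F(0)\ne0$, so that (5) is defined initially. Then the closed-loop solution exists for all $t\ge0$, is unique, and keeps $(x_1,x_2)$ in a compact subset of $\mathcal S$. Its input is given by (5) except at finitely many instants, where it is given by continuity. As $t\to\infty$,*

$$
z_1\to z_{\mathrm d1},\qquad z_2\to0,\qquad z_4\to0,\qquad u\to0,\qquad x_1\to x_{\mathrm d1}, \tag{8}
$$

*and, for some integer $n$,*

$$
z_3\to\big(n\pi,\ (-1)^nmg\big). \tag{9}
$$

*If $F$ stays positive, then $n$ is even. If $|\theta(0)|<\pi/2$ and $\ddot r_2>-g$ for all $t\ge0$, then $n=0$. The latter conditions hold for all initial states sufficiently close to the upright hover state $(x_{\mathrm d1},0,(0,mg),0)$.*

*Proof.* Proposition III.2 provides the solution. Proposition III.1, applied to both axes, gives the compact subset of $\mathcal S$ and the limits of $z_1$, $z_2$, and $x_1$. By (2), it also gives

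$$
T\to mg,\qquad \dot T\to0,\qquad\ddot T\to0.
$$

Hence $\operatorname{Re}T>0$ on some interval $[t_1,\infty)$. There, $\theta-\operatorname{Arg}T$ is continuous with values in $\pi\mathbb Z$, so for a fixed integer $n$,

$$
(\theta,F)=\big(n\pi+\operatorname{Arg}T,\ (-1)^n|T|\big).
$$

The right side is a smooth function of $T$ near $mg$. This proves (9), and the chain rule gives $z_4=(\dot\theta,\dot F)\to0$ and $u=(\ddot F,J\ddot\theta)\to0$. The zeros of the analytic function $F$ lie in $[0,t_1]$, so there are finitely many.

If $F$ stays positive, then (9) forces $n$ to be even. If $\ddot r_2>-g$ throughout, then $F\cos\theta>0$ by (1). In that case $\theta$ cannot leave $(-\pi/2,\pi/2)$, and so $n=0$.

Finally, near hover, $V(0)$ is small on the vertical axis, so $\xi$ stays near $0$ by (7). Since $\ddot r_2=\dot v$ is a continuous function of $\xi$ that vanishes at $0$, it stays above $-g$. ∎

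**Remark 2.** Theorem 1 of [1] asserts (8), together with (9) for $n=0$. The five limits in (8) are obtained here exactly as stated there. The sixth is false as stated, by Example 1 below, and (9) is its correct form. For even $n$, the two forms agree when $\theta$ is read modulo $2\pi$. The proof of (8) and (9) uses only Proposition III.1, so it applies to every closed-loop solution on $[0,\infty)$, whatever the value of $F(0)$.

## IV. Examples

**Example 1 (every $n$ occurs).** For an integer $n$, consider the constant trajectory

$$
x_1=x_{\mathrm d1},\qquad x_2=0,\qquad x_3=(n\pi,(-1)^nmg),\qquad x_4=0,\qquad u=0.
$$

It satisfies (1), all the errors (3) vanish, and $F\ne0$. It is therefore a solution under (5) that meets every hypothesis of Theorem 1 of [1]. For $n\ne0$, its $z_3$ does not tend to $(0,mg)$.

**Example 2 (zero thrust occurs).** Keep $r_1\equiv r_{\mathrm d1}$. On the vertical axis, take the solution of (6) that has $(r,\dot r,\ddot r,\dddot r)=(0,0,-g,-1)$ at a time $t_0$. Setting $\theta\equiv0$ and $F=m(g+\ddot r_2)$ gives a closed-loop solution with $F(t_0)=0$ and $\dot F(t_0)=-m$. Starting it shortly before $t_0$ gives a safe initial state with positive thrust from which the singularity is reached. Hence $F\ne0$ for all time does not follow from the hypotheses.

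**Example 3 (a range on which $n=0$).** Take the simulation parameters of [1], namely $\bar x_1=(7,5)$, $\bar x_2=(0.5,0.5)$, and unit gains, with $g=9.81$. Start in upright hover at the origin, and choose any waypoint with $|r_{\mathrm d1}|<7$ and $|r_{\mathrm d2}|\le2$.

On the vertical axis, $|z_{\mathrm d}|\le5\operatorname{atanh}0.4<2.12$, and initially $v=0$ and $e_1=e_3=e_4=-z_{\mathrm d}$. By (7), $e_1^2+e_3^2\le3z_{\mathrm d}^2$ for all time. Therefore

$$
|e_3-e_1|\le\sqrt6\,|z_{\mathrm d}|<5.2,\qquad c\le\cosh^2\frac{(1+\sqrt3)|z_{\mathrm d}|}{5}<3.1.
$$

The second equation of (6) gives

$$
|\ddot r_2|\le c\bar v^2\big(|e_3-e_1|+c\bar v\big)<5.3<g.
$$

The thrust thus never vanishes, and Theorem 1 gives $z_3\to(0,mg)$.

## V. Conclusions

The convergence of the controller of [1] to a constant waypoint was reduced to a fourth-order system for each axis, where it follows from one energy identity and Taylor's formula. For safe initial states with nonzero thrust, the solution was shown to exist for all time and to respect the bounds. The attitude limit was corrected to $(n\pi,(-1)^nmg)$. The continuation through zero thrust concerns the exact model with signed thrust. Its robustness, and the thrust projection suggested in [1] for implementation, were not analyzed.
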